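# When the self distance is a lower bound for measured histogram errors, and when it is not

Claude

*Autonomous unpublished manuscript*

## Abstract

The histogram distance between two sets of $N$ independent realizations, on $K$ fixed bins, is compared with the self distance of their pooled distribution. We prove that whenever the bin probabilities differ, the measured distance is strictly less likely than the self distance to stay below a given threshold, under three conditions. The threshold is not an extreme quantile of the self distance. The two largest bins hold at most a fixed fraction $\rho<1$ of the pooled mass. An effective sample size, which is at least $N^2/(N+K)$, is large. The difference of the two probabilities is then determined up to constant factors, uniformly in $K$ and in both distributions, with no additive error. Without such conditions, the weak inequality survives only at the thresholds $0$ and $2/N$. At every other nontrivial threshold it is reversed by an example with two dominant bins.

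## 1. Introduction

Reaction networks with few molecules are commonly studied by repeated stochastic simulation, either exact [1] or approximate, as in $\tau$-leaping [2]. To assess an approximate method, one compares its output histogram with that of the exact method. Cao and Petzold [3] pointed out that this comparison has a nonzero outcome even when the two distributions agree. They named the outcome the self distance, estimated its mean and variance, and interpreted it as a floor below which measured errors cannot be driven.

This interpretation raises two questions. Can a wrong simulator pass the comparison more often than a correct one? If it cannot, how much less often does it pass? Moment estimates do not answer these questions. Neither does a central limit theorem, because its error can be much larger than the effect of a small discrepancy.

We give two results. Theorem 3.1 shows that the floor is exact at non-extreme quantiles for large effective sample size, provided that the pooled distribution is not close to a two-point distribution. It also gives the order of the margin for every such pair of distributions. Theorem 4.1 determines the thresholds at which the floor holds without conditions. In particular, it shows that the two-point obstruction is real. This is the shape approached by the histogram of a sharply bistable system.

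We consider equal sample sizes and bins chosen in advance. Some constants in Theorem 3.1 come from a compactness argument, and we have no numerical values for them.

Section 2 contains notation, earlier work and some identities. Section 3 proves the lower bound, using three lemmas proved in the appendices. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Background

### 2.1. Histogram distance and self distance

Let $P,Q$ be probability vectors on $K$ bins, and let $x_i,y_i$ be the bin counts of independent samples of size $N$ from them. The histogram distance and its distribution function are

$$D=\frac1N\sum_i|x_i-y_i|,\qquad F_{P,Q}(d)=\Pr(D\le 2d/N),\quad d=0,\dots,N.$$

The reference is the self distance of the pooled distribution $H=(P+Q)/2$, with distribution function $F_{H,H}$. It can be simulated by tossing a fair coin to select the simulator for each run. The self distance of $P$ cannot serve as a general floor: for $N=1$, always returning the most likely bin of $P$ usually beats sampling from $P$.

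Discard bins with $H_i=0$, and define

$$\lambda_i=NH_i,\qquad \mu_i=\tfrac12N(P_i-Q_i),\qquad l_i=1+\sqrt{\lambda_i},$$

$$\sigma_i^2=\frac{\lambda_i^2}{1+\lambda_i},\quad g_i=\frac{\mu_i^2}{l_i+|\mu_i|},\quad \sigma^2=\sum_i\sigma_i^2,\quad g=\sum_i g_i,\quad \varepsilon=\frac g\sigma. \tag{1}$$

The effective sample size $\sigma^2$ lies between $N^2/(N+K)$ and $N$. Call a bin *regular* if $|\mu_i|\le l_i$. We have

$$|\mu_i|\le g_i+\sqrt{g_il_i},\qquad\text{and}\qquad \sqrt{\lambda_i}\le2g_i\ \text{ for irregular bins}. \tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means comparability up to such constants.

### 2.2. Earlier work

Biau and Györfi [4] established asymptotic normality and large deviations for $D$ under $P=Q$. Chan et al. [5] found the minimax sample complexity of testing $P=Q$. Diakonikolas et al. [6] gave an optimal test built from four histogram distances, and the quantity $g_i$ appears, up to constants, in their lower bound for its mean. These results do not determine the sign of $F_{H,H}-F_{P,Q}$ for arbitrarily close distributions.

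Exact comparisons are known for Gaussian shifts [7] and for one-sample convex tests with equiprobable cells [8]. For the Kolmogorov distance, unequal sample sizes can reverse the comparison [9,10]. We know of no earlier result of either kind for the two-sample histogram distance.

### 2.3. Poisson sample sizes

For $|u|\le1$, let $\mathsf P_u$ make all counts independent and Poisson, with means $p_i=\lambda_i+u\mu_i$ for $x_i$ and $q_i=\lambda_i-u\mu_i$ for $y_i$. The totals $n,n'$ are independent Poisson variables with mean $N$, for every $u$. Conditioning on $n=n'=N$ gives the experiments $(P,Q)$, $(H,H)$ and $(Q,P)$ at $u=1,0,-1$. Put

$$s_i=x_i-y_i,\qquad m_i=\min(x_i,y_i),\qquad m=\sum_i m_i.$$

At fixed sample size, $D\le2d/N$ means $m\ge N-d$.

We use the Poisson identity

$$\frac{\mathrm d}{\mathrm du}\mathsf E_uf(x_i,y_i)=\mu_i\mathsf E_u[f(x_i+1,y_i)-f(x_i,y_i+1)]. \tag{3}$$

It shows that $\gamma_i=\mathsf E_0m_i-\mathsf E_{\pm1}m_i$ satisfies

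$$\gamma_i=\mu_i\int_0^1\mathsf E_u\operatorname{sgn}s_i\,\mathrm du=\mu_i^2\int_0^1(1-u)\big[\mathsf P_u(|s_i|=1)+2\mathsf P_u(s_i=0)\big]\mathrm du\asymp g_i. \tag{4}$$

Indeed, the bracket is always at most $C/l_i$. It is at least $c/l_i$ when $|u\mu_i|\le l_i$, by the local limit theorem for large $\lambda_i$ and by $\mathsf P_u(s_i=0)\ge e^{-2\lambda_i}$ otherwise. Hence $|\mathsf E_u\operatorname{sgn}s_i|\asymp\min(1,|u\mu_i|/l_i)$.

We also have $\operatorname{Var}_u m_i\le C\sigma_i^2$. When the sample sizes are at most $2N$, one more draw increases $m$ with probability at most $\sum_i2H_i\min(1,4\lambda_i)\le C\sigma^2/N$. Therefore:

**(C)** Changing the sample sizes from $N$ by at most $\delta\sqrt N$, where $\delta\le1$, changes $m$ by at most $C\delta\sigma$ in absolute mean. In particular, $\mathsf E_u\big[|m-\mathsf E_um|\bigm| n=n'=N\big]\le C\sigma$.

For $w,\beta_1,\beta_2$ on the unit circle, put

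$$\zeta_i=w^{m_i}\beta_1^{x_i}\beta_2^{y_i},\qquad \psi_i(u)=e^{-u\mu_i(\beta_1-\beta_2)}\mathsf E_u\zeta_i,$$

$$k_i=\beta_11_{s_i<0}-\beta_21_{s_i>0},\qquad j_i=\beta_1^2w1_{s_i=-1}+2\beta_1\beta_21_{s_i=0}+\beta_2^2w1_{s_i=1}.$$

Since $\sum\mu_i=0$, the product $\Psi=\prod\psi_i$ is the generating function of $(m,n,n')$. Applying (3) once and twice gives

$$\psi_i'(u)=(w-1)\mu_ie^{-u\mu_i(\beta_1-\beta_2)}\mathsf E_u[k_i\zeta_i], \tag{5}$$

$$\Psi''(u)=(w-1)\mathsf E_u\Big[\Big((w-1)\big((\beta_1-\beta_2)V-\beta_2U\big)^2-\sum_i\mu_i^2j_i\Big)\prod_i\zeta_i\Big], \tag{6}$$

where $U=\sum\mu_i\operatorname{sgn}s_i$ and $V=\sum\mu_i1_{s_i<0}$.

Suppose that $\varepsilon$ is bounded and $\sigma\ge1$. Then $l_i+|\mu_i|\le C\sigma$ by (2), so $\sum\mu_i^2\le C\varepsilon\sigma^2$. Moreover $\sum|\mu_i\mathsf E_u\operatorname{sgn}s_i|\le Cg$ and $\mathsf P_u(s_i\ne0)\le C\sigma_i$. Independence gives

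$$\|U\|_4\le C\sqrt\varepsilon\,\sigma,\qquad \|V\|_4\le C\sqrt\varepsilon\,\sigma^2. \tag{7}$$

The same bounds hold for sums over any subset of the bins.

## 3. Self distance as a lower bound

**Theorem 3.1.** *Let $0<\alpha<1/2$ and $0<\rho<1$. There are positive constants $\sigma_0,c,C$, depending only on $\alpha,\rho$, with the following property. Suppose that*

$$\sigma\ge\sigma_0,\qquad H_i+H_j\le\rho\ \ (i\ne j),\qquad \alpha\le F_{H,H}(d)\le1-\alpha.$$

*Then, whatever $N,K,P,Q$ are,*

$$c\min(1,\varepsilon)\le F_{H,H}(d)-F_{P,Q}(d)\le C\min(1,\varepsilon). \tag{8}$$

**Proof.** We may assume $\varepsilon>0$. Consider the signed measure $\mathsf D=\frac12\mathsf P_1+\frac12\mathsf P_{-1}-\mathsf P_0$. Let $\Delta(k,n,n')$ be its value on the event that $m>k$ and the sample sizes are $n,n'$. Then

$$F_{P,Q}(d)-F_{H,H}(d)=\frac{\Delta(N-d-1,N,N)}{\mathsf P_0(n=n'=N)}, \tag{9}$$

and the denominator has order $1/N$. We need three lemmas.

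**Lemma 3.2.** *There are $\varepsilon_0,\delta_0,C>0$, depending only on $\alpha,\rho$, such that the following holds for large $\sigma$ and $\varepsilon\le\varepsilon_0$. As a function of $(k/\sigma,n/\sqrt N,n'/\sqrt N)$, the quantity $N\Delta/\varepsilon$ is bounded by $C$ and is $C$-Lipschitz within distance $\delta_0$ of the point in (9).*

This proves the upper bound in (8), which is trivial for $\varepsilon>\varepsilon_0$. If the lower bound fails, there is a sequence of admissible examples with $\sigma\to\infty$ and

$$\limsup\frac{F_{H,H}(d)-F_{P,Q}(d)}{\min(1,\varepsilon)}\le0. \tag{10}$$

We pass to subsequences freely. Define

$$W=\frac{m-\mathsf E_0m}{\sigma},\qquad T=\frac{n+n'-2N}{\sqrt N},\qquad S=\frac{n-n'}{\sqrt N}.$$

By (C) and the condition on $d$, the scaled threshold $(N-d-\mathsf E_0m)/\sigma$ is bounded. Let it tend to $\omega_0$. By (4), (C) and Markov's inequality,

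$$F_{P,Q}(d)\le C/\varepsilon. \tag{11}$$

Thus $\varepsilon\to\infty$ contradicts (10), and we may assume $\varepsilon\to\bar\varepsilon<\infty$.

Order the bins by decreasing $\lambda_i$, and arrange that

$$\sigma/\sqrt N\to\kappa,\qquad \lambda_i/\sigma^2\to v_i,\qquad \mu_i/(\sigma\sqrt\varepsilon)\to\nu_i,\qquad g^{-1}\sum_{i>J}\gamma_i\to\Gamma_J.$$

We retain $\nu_i$ only for $i\in I=\{i:v_i>0\}$. If $I$ is finite, "$J\to\infty$" means $J=|I|$. From (1),

$$\sum_Iv_i\le1,\qquad \sum_I\frac{\nu_i^2}{\sqrt{v_i}+\sqrt{\bar\varepsilon}\,|\nu_i|}\le1. \tag{12}$$

By (4), $0\le\Gamma_J\le C$, and $\Gamma_J\ge c$ if $\nu=0$. Constants may now depend on the sequence.

The limit model consists of two independent centered Gaussian families, $(R,T)$ and $((G_i)_{i\in I},S)$. The $G_i$ are independent with variance $2v_i$. Also $\operatorname{Var}T=\operatorname{Var}S=2$ and $\operatorname{Cov}(G_i,S)=2\kappa v_i$. Set

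$$W_t^J=R-\frac12\sum_{i\in I}\big(|G_i+2t\nu_i1_{i\le J}|-E|G_i|\big)-\Gamma_Jt^2,\qquad W_0=W_0^J.$$

**Lemma 3.3.** *Along a subsequence, the covariance of $(R,T)$ can be chosen so that the following statements hold.*

*(a) Under $\mathsf P_0$, $(W,T,S)$ converges in law to $(W_0,T,S)$. Moreover, $\operatorname{Var}(R\mid T)>0$ if and only if $\kappa^2\sum v_i<1$.*

*(b) If $\phi$ is bounded and smooth and $\partial_1\phi$ has compact support, then*

$$\lim_{J\to\infty}\limsup\frac1\varepsilon\Big|\int\phi(W,T,S)\,\mathrm d\mathsf D-\frac12\sum_\pm E\big[\phi(W^J_{\pm\sqrt\varepsilon},T,S)-\phi(W_0,T,S)\big]\Big|=0.$$

**Lemma 3.4.** *For two samples of fixed size $N$ from $H$, $W$ has a limit law without atoms. There are $c_*,\delta_*>0$ such that*

$$\Pr(W_0\ge\omega\mid B)-\Pr(W_t^J\ge\omega\mid B)\ge c_*\min(1,t^2)$$

*for all large $J$, all real $t$, all $|\omega-\omega_0|\le\delta_*$, and all boxes $B=\{|T|\le\delta',|S|\le\delta''\}$ with $0<\delta',\delta''\le\delta_*$.*

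Let $\varphi$ be a smooth, even, unimodal probability density on $[-\delta,\delta]$, and take

$$\phi(\omega,\tau,s)=\varphi(\tau)\varphi(s)\int_{-\infty}^{\omega}\varphi(\omega'-\omega_0+2\sqrt\delta)\,\mathrm d\omega'.$$

This is a positive mixture of indicators of the events in Lemma 3.4. Hence $\Theta=\int\phi\,\mathrm d\mathsf D$ satisfies

$$\limsup\Theta/\min(1,\varepsilon)\le-c, \tag{13}$$

with $c$ independent of the sufficiently small number $\delta$.

If $\bar\varepsilon=0$, then Lemma 3.2 and $\sum_{n,n'}\varphi(T)\varphi(S)\sim N/2$ give

$$\Theta/\varepsilon=N\Delta(N-d-1,N,N)/(2\varepsilon)+O(\sqrt\delta)+o(1).$$

For small $\delta$, this and (9), (13) contradict (10).

If $\bar\varepsilon>0$, divide $\Theta$ by $\mathsf E_0[\varphi(T)\varphi(S)]\asymp1$ to obtain a difference of two probabilities. By (C) and Markov's inequality, the first is at least $F_{P,Q}(d)-C\sqrt\delta$. The second is at most

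$$\mathsf P_0(W\ge\omega_0-4\sqrt\delta\mid n=n'=N)+C\sqrt\delta.$$

Since the limit law has no atoms, the limiting excess of this expression over $F_{H,H}(d)$ tends to zero with $\delta$. Again (13) contradicts (10). $\square$

**Remark 3.1.** Under the hypotheses of the theorem, $\varepsilon$ measures the resolution of the comparison for each individual pair of distributions. The acceptance probability is nearly unchanged if and only if $\varepsilon$ is small, and it is near zero when $\varepsilon$ is large, by (11).

For $K\le N$, the Cauchy–Schwarz inequality gives

$$\min(1,\varepsilon)\ge c\min\big(1,N\|P-Q\|_1^2/\sqrt K\big).$$

Thus errors of order $K^{1/4}/\sqrt N$ already change the acceptance probability by a constant. This scale, familiar from [5], is smaller by a factor $K^{1/4}$ than the self distance estimate in [3].

## 4. Counterexamples

**Theorem 4.1.** *Let $0\le d\le N-1$. The inequality $F_{P,Q}(d)\le F_{H,H}(d)$ holds for all $K,P,Q$ if and only if $d\le1$. For $d\ge2$ it fails, with every $H_i<1/2$, whenever*

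$$K-2>\frac{4N(N+d)}{2d+1}.$$

**Proof.** Put $w_i=P_iQ_i\le H_i^2$. For a multi-index $k$, write $M_k=\prod_iw_i^{k_i}/k_i!^2$ and $c_i=1/(k_i+1)$. Then

$$F_{P,Q}(0)=N!^2\sum_{|k|=N}M_k,\qquad F_{P,Q}(1)=F_{P,Q}(0)+N!^2\sum_{|k|=N-1}M_k\sum_{i\ne j}c_ic_jP_iQ_j.$$

The first expression increases with every $w_i$, which settles $d=0$. For the second, dropping the term $-\big(\sum_ic_i(P_i-Q_i)/2\big)^2$ gives

$$\sum_{i\ne j}c_ic_jP_iQ_j\le\sum_{i\ne j}c_ic_jH_iH_j+\sum_ic_i^2(H_i^2-w_i).$$

On $\prod_i[0,H_i^2]$, the resulting upper bound for $F_{P,Q}(1)$ has $w_i$-derivative at least $N!^2\sum_{|k|=N-1}M_k(c_i-c_i^2)\ge0$. At $w_i=H_i^2$ it equals $F_{H,H}(1)$. This settles $d=1$.

Now let $d\ge2$ and $L=K-2$, and take

$$P=(\tfrac12,\tfrac12,0,\dots,0),\qquad Q=(\tfrac12-z,\tfrac12-z,2z/L,\dots,2z/L). \tag{14}$$

We expand in $z$ with $N,d,L$ fixed. Let $A$ be the number of draws in the last $L$ bins. It is binomial with parameters $(N,2z)$ under $(P,Q)$, and $(2N,z)$ under $(H,H)$. The means agree, while $E\binom A2$ is larger by $Nz^2$ under $(H,H)$. This is an instance of Hoeffding's comparison of Bernoulli sums [11]. The event $A\ge3$ has probability $O(z^3)$.

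Given the draws in these bins, $s_1-s_2$ is distributed as $R_{2N-A}$, where $R_k$ denotes a sum of $k$ fair signs. Suppose that $A\le2$ and that the two samples share none of the last $L$ bins. Then

$$ND=A+\max(|s_1-s_2|,|s_1+s_2|),\qquad A+|s_1+s_2|\le4\le2d.$$

The conditional probability of $ND>2d$ is therefore $\tau_A=\Pr(|R_{2N-A}|>2d-A)$. With $\pi_j=\Pr(R_{2N-2}=2j)$, conditioning on the additional signs gives

$$\tau_2-2\tau_1+\tau_0=\frac{\pi_d-\pi_{d+1}}2=\frac{\pi_d}2\,\frac{2d+1}{N+d}.$$

A shared small bin is possible only under $(H,H)$. It has probability $N^2z^2/L+O(z^3)$ and replaces $\tau_2$ by $\tau_2-2\pi_d$. Consequently,

$$F_{P,Q}(d)-F_{H,H}(d)=\frac{N\pi_d}{2}\Big(\frac{2d+1}{N+d}-\frac{4N}{L}\Big)z^2+O(z^3),$$

which is positive for small $z>0$. $\square$

**Remark 4.1.** Choosing $d$ of order $\sqrt N$, we can make $F_{H,H}(d)$ approach any prescribed level in $(0,1)$, with $\sigma^2\asymp N$ and $K=O(N^{3/2})$. Thus Theorem 3.1 fails for $\rho=1$. In terms of the largest bin, it holds under $\max H_i\le\rho'$ for every $\rho'<1/2$, and fails for $\rho'=1/2$.

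**Remark 4.2.** The upper restriction on the level is also needed. Take $z=1/6$ and $L=2N^2$ in (14), so that the two largest bins have pooled mass $5/6$. Splitting according to the bins occupied by the first sample gives $\Pr_{P,Q}(D=2)\le3\cdot3^{-N}$. Under $(H,H)$, require the first sample to avoid bin 2, the second to avoid bin 1, and the two to share no small bin. This has probability at least $\frac12(7/12)^{2N}$. Hence

$$\Pr\nolimits_{P,Q}(D=2)\le6\,(48/49)^N\,\Pr\nolimits_{H,H}(D=2).$$

## 5. Conclusion and discussion

The reading of the self distance as an accuracy floor is exact, for the pooled distribution, under the three conditions of Theorem 3.1. In that setting every discrepancy in the bin probabilities lowers the acceptance probability, by an amount of order $\min(1,\varepsilon)$. There is no unconditional version beyond the two smallest thresholds.

Appendix C identifies the reason for the two-point exception. With only two dominant bins, their count differences typically have opposite signs, so a small common shift of both leaves the sum of their absolute values unchanged. Lower-order effects can then decide the comparison. Explicit values of $\sigma_0$ and $c$ remain to be found.

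## Appendix A. Proof of Lemma 3.2

Put $a=\sum s_i^+$ and $b=\sum s_i^-$, so that $n=m+a$ and $n'=m+b$. Let

$$Z=\big((m-N+d)/\sigma,\ (a-d)/\sqrt N,\ (b-d)/\sqrt N\big).$$

Let $Y$ be one of $U^2$, $UV$, $V^2$, or $1_{s_j=k}$ with $|k|\le1$. Define its size $[Y]$ to be $\varepsilon\sigma^2$, $\varepsilon\sigma^3$, $\varepsilon\sigma^4$, or $\mathsf P_u(s_j=k)$, respectively. Let $\chi$ be a smooth cutoff, equal to one on $[-2\delta_1,2\delta_1]^3$ and supported in $[-3\delta_1,3\delta_1]^3$, where $\delta_1$ is chosen below. We claim that

$$\big|\mathsf E_u[Y\chi(Z)e^{\mathrm i\theta\cdot Z}]\big|\le C[Y](1+|\theta|)^{-8} \tag{A.1}$$

for $|\theta_1|\le\pi\sigma$ and $|\theta_2|,|\theta_3|\le\pi\sqrt N$.

Assume (A.1). By Fourier inversion, $\mathsf E_u[Y;(m,a,b)=\cdot\,]$ is at most $C[Y]/(\sigma N)$ in absolute value near $Z=0$. Each of up to four finite differences gains a factor $1/\sigma$ in the first coordinate, or $1/\sqrt N$ in the others. The generating function of $\Delta$ is

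$$\frac12\int_{-1}^1(1-|u|)\frac{\Psi''(u)}{w-1}\,\mathrm du.$$

In (6), multiplication by $w-1$ gains $C/\sigma$, and multiplication by $\beta_1-\beta_2$ gains $C/\sqrt N$. Using (4) for the terms $j_i$, we obtain $|\Delta|\le C\varepsilon/N$. One further difference gives the Lipschitz bound.

It remains to prove (A.1). By (7), we may assume that $\Lambda=\max|\theta_j|$ is large. We use a decomposition that depends on the frequency, in the spirit of [12]. In Cases 1 and 2, we expand $\chi$ in its Fourier integral. Frequencies larger than $\Lambda/2$ contribute $O([Y]\Lambda^{-8})$. It then suffices to bound the expectation without $\chi$, with $\theta$ moved by at most $\Lambda/2$.

**Case 1: $|\theta_1|=\Lambda$.** Condition on all the $s_i$, which fixes $Y,a,b$. The law of $m_i$ is proportional to $(p_iq_i)^k/(k!(k+|s_i|)!)$. It is a sum of independent Bernoulli variables, because the Bessel function $J_{|s_i|}$ has only real zeros [13]. In particular, its third cumulant is at most its variance. The ratio of successive probabilities gives

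$$E[m_i(m_i+|s_i|)]=p_iq_i=\operatorname{Cov}\big(m_i(m_i+|s_i|),m_i\big).$$

The mean is thus at most $\lambda_i$, and

$$\operatorname{Var}(m_i\mid s_i)\ge\frac{p_iq_i}{1+2\lambda_i+|s_i|}.$$

Bins with $|\mu_i|>\lambda_i/2$ have $\sigma_i^2\le6g_i$, so they contribute at most half of $\sigma^2$. Apply Jensen's inequality to the other bins. It gives $\operatorname{Var}(m\mid s)\ge c\sigma^2/\Xi$, where $\Xi$ is a weighted average of the variables $1+|s_i|/(1+\lambda_i)$. Every moment of $\Xi$ is bounded, also conditionally on $s_j=k$. The conditional characteristic function has modulus at most $e^{-c\Lambda^2/\Xi}\le C\Xi^4\Lambda^{-8}$, which proves (A.1).

By symmetry, we may now assume $|\theta_2|=\Lambda$. Put $\eta=\Lambda^{-1/10}\ge cN^{-1/20}$. Call a bin *heavy* if $\lambda_i\ge\eta^2N$, and *light* otherwise. There are at most $\eta^{-2}$ heavy bins. Since $|\mu_i|\le C\sqrt N$, they have $p_i\ge\lambda_i/2$, and

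$$\Big|\sum_{\rm light}\mu_i\Big|=\Big|\sum_{\rm heavy}\mu_i\Big|\le\eta N/4.$$

**Case 2: $\sum_{\rm light}\lambda_i\ge\eta N$.** By (2), the irregular light bins have $\sum p_i\le4\eta\sqrt N\,g\le4\varepsilon\eta N$. For $\varepsilon_0\le1/16$, the regular light bins therefore have $\sum p_i\ge\eta N/2$.

In a regular bin, $\mathsf P_u(y_i\le\lfloor p_i\rfloor)\ge c$. On $y_i\le\lfloor p_i\rfloor\le x_i$, varying $x_i$ changes only $a$. If $p_i<1$, the variable $x_i$ is unrestricted on this event. If $p_i\ge1$, its restricted law dominates a constant multiple of a uniform law on $\lceil\sqrt{p_i}\rceil+1$ consecutive integers. In either case, a regular light bin has characteristic function of modulus at most

$$1-c\min(1,p_i\Lambda^2/N)\le1-cp_i/(\eta^2N).$$

Divide all bins into three classes, each containing regular light bins with $\sum p_i\ge\eta N/10$. Expand $Y$ into at most nine terms, each independent of one class. That class contributes a factor at most $e^{-c/\eta}$. With (7), this proves (A.1).

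**Case 3: $\sum_{\rm light}\lambda_i<\eta N$.** Write $a=a_{\rm h}+a_{\rm l}$ for the heavy and light parts. We first show that

$$d-\mathsf E_ua_{\rm l}\ge8\delta_1\sqrt N \tag{A.2}$$

for a suitable $\delta_1(\alpha,\rho)>0$.

Put $L=\sum_{\rm heavy}\sqrt{\lambda_i}\ge\sqrt{N/2}$, and consider two samples of fixed size $N$ from $H$. Coupling them with $\mathsf P_0$ by adding or deleting draws gives

$$E|a_{\rm l}-\mathsf E_0a_{\rm l}|\le C\sqrt{\eta N},\qquad E|a_{\rm h}-\mathsf E_0a_{\rm h}|\le C\sqrt N,\qquad \mathsf E_0a_{\rm h}\ge cL.$$

We have $a_{\rm h}\ge c'L$ with probability at least $1-\alpha/3$. If $L/\sqrt N$ exceeds a large constant, this follows from Markov's inequality. Otherwise the largest bin has $c\le H_1\le\rho$, and we use

$$a_{\rm h}\ge|s_1|-\Big|\sum_{\rm light}s_i\Big|,\qquad \max_k\Pr(s_1=k)\le\frac C{\sqrt N},\qquad E\Big|\sum_{\rm light}s_i\Big|\le\sqrt{2\eta N}.$$

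Since $\Pr(a\le d)\ge\alpha$ and $\eta$ is small, it follows that $d\ge\mathsf E_0a_{\rm l}+c'L/2$. By $s_i^+=x_i-m_i$, (2) and (4),

$$\mathsf E_ua_{\rm l}-\mathsf E_0a_{\rm l}\le\sum_{\rm heavy}|\mu_i|+Cg\le C(g+\sqrt{gL})\le C\sqrt\varepsilon\,L.$$

Taking $\varepsilon_0$ small proves (A.2).

Put $r=\delta_1\eta^2\sqrt N$. Let $h$ be a smooth function with values in $[0,1]$, equal to zero on $(-\infty,1]$ and one on $[2,\infty)$. With indices running over heavy bins, insert the identity

$$1=\prod_i\big(1-h(s_i/r)\big)+\sum_ih(s_i/r)\prod_{i'<i}\big(1-h(s_{i'}/r)\big).$$

If the first product and $\chi(Z)$ are both nonzero, then $a_{\rm l}-\mathsf E_ua_{\rm l}\ge3\delta_1\sqrt N$ by (A.2). Expanding the $2p$-th moment of this sum of independent centered variables gives the bound $C_p(\eta N)^p$. The event therefore has probability $O(\eta^p)$ for every $p$, also conditionally on $s_j=k$. Its contribution satisfies (A.1).

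In the term indexed by $i$, fix everything except $x_i$. Where $h(s_i/r)\ne0$, the quantities $Y,m,b$ are constant. The $p$-th difference of the Poisson probability function has $\ell^1$ norm at most $C_pp_i^{-p/2}\le C_pr^{-p}$. The same bound holds after multiplication by $h\chi$. Summing by parts $p$ times gives a factor

$$C_p(r\Lambda/\sqrt N)^{-p}\le C_p'\Lambda^{-4p/5}.$$

Setting $s_i>1$ in $Y$ leaves its absolute mean at most $C[Y]$, because $|\mu_i|\le C\sqrt\varepsilon\,\sigma$. Summing over the at most $\eta^{-2}$ heavy bins and taking $p$ large proves (A.1). $\square$

## Appendix B. Proof of Lemma 3.3

**(a)** Let $J_N\to\infty$ sufficiently slowly. In the first $J_N$ bins, write $m_i=(x_i+y_i-|s_i|)/2$ and apply the central limit theorem to the counts. To the remaining bins apply Lyapunov's theorem, using $\mathsf E_0|m_i-\mathsf E_0m_i|^3\le C\sigma_i^2l_i$ and $l_{J_N+1}/\sigma\to0$. By symmetry, $s_i$ is uncorrelated with both $m_i$ and $x_i+y_i$. This gives the stated limit, where $R$ is the limit of the centered version of

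$$\sigma^{-1}\Big[\sum_{i\le J_N}(x_i+y_i)/2+\sum_{i>J_N}m_i\Big].$$

Given $x_i+y_i=k\ge2$, the variable $s_i$ is a sum of $k$ fair signs, so $m_i$ has variance at least $ck$. Thus $\operatorname{Var}(R\mid T)\ge c(1-\sum v_i)$. If $\sum v_i=1$, then $\operatorname{Var}R=1/2$ and $\operatorname{Cov}(R,T)=\kappa$, so $\operatorname{Var}(R\mid T)=(1-\kappa^2)/2$. This proves (a).

**(b)** Fix $\theta\in\mathbb R^3$, and take $w=e^{\mathrm i\theta_1/\sigma}$ and $\beta_{1,2}=e^{\mathrm i(\theta_2\pm\theta_3)/\sqrt N}$. After multiplication by a centering factor independent of $u$, $\Psi(u)$ is the characteristic function of $(W,T,S)$. Until the last paragraph, constants may depend on $\theta$ but not on $J$.

For $i>J$, we have $\operatorname{Var}_u\zeta_i\le C\lambda_i/\sigma^2$, so $|\mathsf E_u\zeta_i|\ge1/2$ when $J$ and $\sigma$ are large. Define

$$r_i(u)=\frac{\mathsf E_u[k_i\zeta_i]}{\mathsf E_u\zeta_i}+\mathsf E_u\operatorname{sgn}s_i.$$

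We claim that

$$|r_i(u)|\le C\frac{\sigma_i}\sigma,\qquad |r_i(u)-r_i(-u)|\le C\frac{\min(l_i,|\mu_i|)}\sigma. \tag{B.1}$$

The first bound follows from the Cauchy–Schwarz inequality for the covariance of $k_i,\zeta_i$, since $\mathsf P_u(s_i\ne0)\le\min(1,2\lambda_i)$ and $|\beta_j-1|\le C/\sigma$. It implies the second bound for irregular bins.

For a regular bin, consider functions satisfying $|f|\le1+(|x_i-\lambda_i|+|y_i-\lambda_i|)/l_i$. They obey

$$|\mathsf E_uf|\le C,\qquad |\partial_u\mathsf E_uf|\le C|\mu_i|/l_i.$$

For $\lambda_i\le16$, use (3). Otherwise use the Cauchy–Schwarz inequality with the Poisson score, whose variance is at most $4\mu_i^2/\lambda_i$. Divide $\zeta_i$ by its value at $x_i=y_i=\lfloor\lambda_i\rfloor$, which does not change $r_i$. Both $\zeta_i-1$ and $k_i\zeta_i+\operatorname{sgn}s_i$ are then $Cl_i/\sigma$ times such a function. Differentiating

$$r_i=\frac{\mathsf E_u[k_i\zeta_i+\operatorname{sgn}s_i]+\mathsf E_u\operatorname{sgn}s_i\cdot\mathsf E_u[\zeta_i-1]}{\mathsf E_u\zeta_i}$$

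gives $|r_i'|\le C|\mu_i|/\sigma$, which proves (B.1).

Put $M=l_{J+1}$. By (2), $\sum_{i>J}|\mu_i|\sigma_i\le gM+\sigma\sqrt{gM}$. Integrating (5) and using (4) and (B.1), we obtain

$$\prod_{i>J}\frac{\psi_i(\pm1)}{\psi_i(0)}=\exp(-\mathrm i\theta_1\Gamma_J\varepsilon\pm e_1+e_2), \tag{B.2}$$

where

$$|e_1|\le C\sqrt{\varepsilon M/\sigma},\qquad |e_2|\le C\varepsilon M/\sigma+o(\varepsilon),\qquad M/\sigma\to\sqrt{v_{J+1}}.$$

Let $A(t)$ be the centered version of $\prod_{i\le J}\psi_i(t/\sqrt\varepsilon)\prod_{i>J}\psi_i(0)$. For fixed $J$, these entire functions are locally uniformly bounded. Indeed, $\mu_i/\sqrt\varepsilon=O(\sqrt{\lambda_i})$ for $i\le J$, and a Poisson law with complex parameter $p$ has total variation $e^{|p|-\operatorname{Re}p}$.

For real $t$, the argument in (a) shows that $A(t)$ converges to the characteristic function of $(W_t^J+\Gamma_Jt^2,T,S)$. The exponential factor in $\psi_i$ cancels the shift of $S$. By Vitali's theorem, convergence is locally uniform with all derivatives. At $t=\sqrt\varepsilon$, the odd part of $A$ therefore differs from that of its limit by $o(\sqrt\varepsilon)$. The even part of $A-A(0)$ differs from that of its limit by $o(\varepsilon)$.

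In the Gaussian model, put $\xi_\pm=W^J_{\pm\sqrt\varepsilon}-W_0$. By (12), their absolute means $|E\xi_\pm|$ and their variances are at most $C\varepsilon$, uniformly in $J$. So the odd part of $A$ is $O(\sqrt\varepsilon)$. Combining these facts with (B.2) shows that the difference in (b), for $\phi=e^{\mathrm i\theta\cdot}$, is at most $C\varepsilon v_{J+1}^{1/4}+o(\varepsilon)$.

Finally, for this exponential $\phi$, each of the two terms in (b) is bounded by $C\varepsilon|\theta_1|(1+|\theta|)^3$, with $C$ independent of $\theta,J$. For the discrete term, use (4), (6) and (7). For the Gaussian term, use Taylor's formula and $\xi_++\xi_-\le0$. Both terms vanish on functions of $(T,S)$ alone. Fourier inversion of $\partial_1\phi$ and dominated convergence now prove (b). $\square$

## Appendix C. Proof of Lemma 3.4

Given $(T,S)=(\tau,s)$, we can write $G_i=G_i^*+\kappa v_is$ and $R=R^*+\text{const}\cdot\tau$. The starred variables have the conditional law at $(0,0)$, denoted by $\Pr^*$. Since $\kappa^2v_i\le\rho$, we have $\operatorname{Var}G_i^*\asymp v_i$, and the correlations are $O(\sqrt{v_iv_j})$.

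Gebelein's inequality [14] bounds the absolute correlation of functions of two jointly Gaussian variables by the absolute correlation of the variables. It gives

$$\operatorname{Var}\sum_if_i(G_i^*)\le C\sum_i\operatorname{Var}f_i(G_i^*).$$

Put $\widehat W_t=W_t^J+\Gamma_Jt^2$. For $|t|,|s|\le1$, the means and variances of the $i$-th terms in the series for $\widehat W_t$ and $\partial_t\widehat W_t$ are bounded in absolute value by

$$C\Big(v_i+\nu_i^2+\frac{\nu_i^2}{\sqrt{v_i}+|\nu_i|}\Big),$$

which is summable. Both series thus converge uniformly in $L^2$. As $(J,t,\tau,s)\to(\infty,0,0,0)$, they tend to $W_0$ and $-U^*$, where $U^*=\sum_I\nu_i\operatorname{sgn}G_i$. Together with Lemma 3.3(a) and (C), this shows that the fixed-size null law of $W$ converges to the $\Pr^*$-law of $W_0$.

We distinguish two cases.

1. If $\kappa^2\sum v_i<1$, put $X=R^*$, which is nondegenerate. Call any bounded Lipschitz function $\ell$ of finitely many $G_i$ *admissible*.
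2. If $\kappa^2\sum v_i=1$, then $R^*=0$, $\sum G_i^*=0$ and $v_i=\lim H_i$. The hypothesis on the two largest bins gives $|I|\ge3$. For a pair $j\ne k$ in $I$, put $X=(v_jG_k-v_kG_j)/(v_j+v_k)$. It is independent of $G_j+G_k$, the other $G_i$, and $(T,S)$. An admissible $\ell$ must now also be supported in $\{G_j\ge\eta,\ G_k\le-\eta\}$ for some $\eta>0$.

In either case, for small $t$ and on the support of an admissible $\ell$, we have $\widehat W_t=X+Y_t$, with $Y_t$ independent of $X$. In the second case, some pair has opposite signs $\Pr^*$-almost surely. It follows that $W_0$ has no atoms under $\Pr^*$, and hence $\Pr^*(W_0>\omega_0)\ge\alpha$.

Let $f$ be the density of $X$, and set

$$\mathcal L(t,\omega)=E[\ell\,1_{\widehat W_t\ge\omega}\mid T=\tau,S=s].$$

Integrating first in $X$ gives

$$-\partial_\omega\mathcal L=E\big[(\ell f)|_{X=\omega-Y_t}\big],\qquad \partial_t\mathcal L=E\big[(\ell f)|_{X=\omega-Y_t}\,\partial_tY_t\big].$$

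As $(J,t,\omega,\tau,s)\to(\infty,0,\omega_0,0,0)$, these converge to

$$\int\ell\,\mathrm d\Sigma\qquad\text{and}\qquad-\int\ell\,U^*\,\mathrm d\Sigma. \tag{C.1}$$

Here $\Sigma$ is the $\Pr^*$-law of $G$ evaluated at $X=\omega_0-Y_0$, weighted by $f(\omega_0-Y_0)$. In the second case it is restricted to $G_j>0>G_k$.

The measure $\Sigma$ is nonzero. This is clear in the first case. In the second, start at a point with $W_0>\omega_0$ and vary $X$. The resulting line crosses the level $\omega_0$ once with $G_j>0>G_k$, and once with the signs reversed.

If $\nu=0$, choose an admissible $0\le\ell\le1$ with $\int\ell\,\mathrm d\Sigma>0$. By (C.1), $\Pr(\omega\le W_0<\omega+y\mid B)\ge cy$ for small $y>0$. Since $W_t^J=W_0-\Gamma_Jt^2$ and $\Gamma_J\ge c$, the lemma follows.

Suppose that $\nu\ne0$. We show that $U^*$ does not vanish $\Sigma$-almost everywhere, for a suitable choice of $j,k$ in the second case.

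- In the first case, the law of $G^*$ is equivalent to the product law of $G$, under which $U^*$ has positive variance.
- In the second case, suppose that $\nu_j\ne\nu_k$ for some pair. The values of $U^*$ at the two crossings differ by $2(\nu_j-\nu_k)$, so either $(j,k)$ or $(k,j)$ works.
- Otherwise all $\nu_i$ are equal, and $I$ is finite by (12). Take the coordinates other than $j,k$ small and positive. At the crossing, $U^*=(|I|-2)\nu_1\ne0$.

There is therefore an admissible $\ell$ with $\int\ell U^*\,\mathrm d\Sigma\ne0$. Normalize it to be 1-Lipschitz in standard Gaussian coordinates. Put $C_t=\{\widehat W_t\ge\omega\}\cap B$. By (C.1), for small $t$,

$$\big|E[\ell1_{C_t}\mid B]-E[\ell1_{C_{-t}}\mid B]\big|\ge c|t|, \tag{C.2}$$

uniformly in the parameters of the lemma.

Joint concavity of $\widehat W_t$ gives $\frac12(C_t+C_{-t})\subset C_0$. The symmetry $(G,S)\mapsto(-G,-S)$ gives $\Pr(C_t)=\Pr(C_{-t})$. We use the Prékopa–Leindler inequality [15]: for nonnegative functions with $f_0((x+x')/2)^2\ge f_+(x)f_-(x')$ for all $x,x'$, one has $(\int f_0)^2\ge\int f_+\int f_-$. Following Maurey's argument [16], apply it to the standard Gaussian density multiplied by

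$$1_{C_0}e^{y^2/2},\qquad 1_{C_t}e^{y\ell},\qquad 1_{C_{-t}}e^{-y\ell}.$$

The hypothesis holds because $|y||x-x'|/2-|x-x'|^2/8\le y^2/2$. Jensen's inequality and optimization in $y$ give

$$\Pr(C_0)\ge\Pr(C_t)\exp\Big(\tfrac18\big(E[\ell\mid C_t]-E[\ell\mid C_{-t}]\big)^2\Big).$$

For infinite $I$, apply this first to truncated series. Pass to the limit at continuity points $\omega$, and then to all $\omega$ by monotone convergence.

Together with (C.2), this yields $\Pr(C_0\mid B)-\Pr(C_t\mid B)\ge ct^2$ for small $t$. The Prékopa–Leindler inequality also shows that the even function $\Pr(C_t)$ is log-concave, and hence nonincreasing in $|t|$. Since $W_t^J\le\widehat W_t$, the lemma follows. $\square$
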